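# The sharp constant in convex recovery from independent subgaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random matrix whose $m$ independent rows have marginals with subgaussian parameter $\sigma$ and first absolute moment at least $\alpha$. We prove that its minimum singular value on an arbitrary cone $K$ is at least $\alpha\sqrt m-\sigma w(K)$, up to lower-order terms that do not involve the ambient dimension. Both leading constants are optimal. Consequently, $(1+o(1))\rho^2w^2$ measurements suffice for stable convex recovery, where $\rho=\sigma/\alpha$ and $w$ is the Gaussian width of the descent cone. The proof replaces blocks of measurements by Gaussian vectors while tracking the information they carry.

## 1. Motivation

A convex program recovers a structured signal stably when the $m\times d$ measurement matrix $\Phi$ is bounded below on a cone of descent directions. For a cone $K\subset\mathbb R^d$ and a standard Gaussian vector $g$, define
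$$
\lambda_{\min}(\Phi;K):=\inf_{u\in K\cap\mathsf S^{d-1}}\|\Phi u\|,
\qquad
w(K):=\mathbb E\sup_{u\in K\cap\mathsf S^{d-1}}\langle g,u\rangle .
$$
For Gaussian $\Phi$, Gordon's theorem [Gor88] bounds the first quantity below by about $\sqrt m-w(K)$.

Tropp [Tro15, Thm. 6.3], following [MPT07], treats rows about which only the one-dimensional marginals are known. His bound has the form $c\alpha\rho^{-2}\sqrt m-C\sigma w(K)$, and it gives recovery from $C'\rho^6w^2(K)$ measurements. He leaves the constant $C'$ and the correct dependence on $\rho$ undetermined.

Later research has clarified the orders of magnitude. For isotropic rows, the papers [LMPV17, JLPY22] lead to the optimal dependence on the subgaussian norm. In Tropp's setting, routine chaining for $\|\Phi u\|_{\ell_1}$ replaces $\rho^6$ by $\rho^2$, and we do not regard that observation as new. All these arguments lose an unspecified constant factor. Sharp leading terms are known for independent entries, with an error measured against the ambient dimension [OT18], and for the ordinary singular values of isotropic subgaussian matrices [STB27].

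This paper determines the worst-case constant for arbitrary cones, in every dimension, with no assumption on the dependence within a row. To our knowledge, no earlier result does so.

### 1.1. Roadmap

Section 2 states the theorem and shows that it is optimal. Section 3 formulates a comparison at a single scale. Section 4 proves it for sets with high entropy, and Sections 5 and 6 treat the remaining sets. Section 7 assembles the scales.

## 2. A sharp error bound for subgaussian measurements

### 2.1. Subgaussian measurements

Fix a cone $K\neq\{0\}$, convex or not. Let the rows of $\Phi$ be independent copies $\varphi_1,\dots,\varphi_m$ of a random vector $\varphi$ with two properties.

- **[Subgaussian marginals]** $\mathbb E\,e^{\langle\theta,\varphi\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta\in\mathbb R^d$.
- **[Nondegeneracy]** $\mathbb E|\langle\varphi,u\rangle|\ge\alpha>0$ for all $u\in K\cap\mathsf S^{d-1}$.

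The *eccentricity* is $\rho:=\sigma/\alpha$.

**Remark 2.1 (Normalization).** Tropp assumes the tail bound $2e^{-t^2/(2\sigma_0^2)}$. In both of his examples, our condition holds with $\sigma=\sigma_0$. In general, his assumption bounds the moment of order $2k$ by $2(2\sigma_0^2)^kk!$. Our condition then holds with $\sigma=2\sigma_0$ after the rows are multiplied by random signs, which does not change $\lambda_{\min}$.

### 2.2. The minimum conic singular value

**Theorem 2.2 (Sharp bound for a subgaussian matrix).** *For each $\varepsilon>0$, there is a number $C_\varepsilon$, depending on nothing else, with the following property. Under the conditions of Section 2.1, for all $m,d$ and $t\ge0$,*
$$
\lambda_{\min}(\Phi;K)\ \ge\ \alpha\sqrt m-(1+\varepsilon)\,\sigma\,\big(w(K)+t\big)-C_\varepsilon\sigma
\tag{2.1}
$$
*with probability at least $1-e^{-t^2/2}$. The bound remains valid when $\|\Phi u\|$ is replaced by the smaller quantity $m^{-1/2}\|\Phi u\|_{\ell_1}$.*

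The proof uses a compactness argument, so it gives no explicit value for $C_\varepsilon$.

### 2.3. An error bound for convex recovery

Let $y=\Phi x^\natural+e$ with $\|e\|\le\eta$, and let $\widehat x$ minimize a proper convex function subject to $\|\Phi x-y\|\le\eta$. If $K$ is the descent cone of this function at $x^\natural$, then $\|\widehat x-x^\natural\|\le2\eta/\lambda_{\min}(\Phi;K)$ by [Tro15, Prop. 2.6].

**Corollary 2.3 (Signal recovery).** *With probability at least $1-e^{-t^2/2}$,*
$$
\|\widehat x-x^\natural\|\le\frac{2\eta}{\alpha\sqrt m-(1+\varepsilon)\sigma(w(K)+t)-C_\varepsilon\sigma},
$$
*provided that the denominator is positive.*

Thus $(1+o(1))\rho^2w^2(K)$ measurements suffice as $w(K)\to\infty$, uniformly in $\rho$ and $d$.

### 2.4. Optimality

Fix $m$, a number $w>0$, and $0<\alpha\le\sigma$. Let $\varphi=(\alpha\epsilon,\sigma g)\in\mathbb R\times\mathbb R^d$, where $\epsilon$ is an independent random sign. Consider the convex cone
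$$
K_d=\{(a,v):\|v\|\le aw/\sqrt d\}.
$$
The subgaussian condition holds. As $d\to\infty$, the width tends to $w$ and the nondegeneracy parameter tends to $\alpha$. The singular values of an $m\times d$ Gaussian matrix, divided by $\sqrt d$, tend to one. Hence the image under $\Phi$ of the slice $a=1$ approaches a ball of radius $\sigma w$ whose center has norm $\alpha\sqrt m$. Therefore
$$
\lambda_{\min}(\Phi;K_d)\to[\alpha\sqrt m-\sigma w]_+\quad\text{in probability.}
$$
When $m<\rho^2w^2$, the null space contains a nonzero point of $K_d$ with probability tending to one. So neither leading term in (2.1) can be improved, for any $\rho\ge1$. This is a worst-case statement, and particular distributions can do better.

Tropp requires nondegeneracy on the whole sphere. In the example,
$$
\mathbb E|\langle\varphi,(a,v)\rangle|\ge\max\{\alpha|a|,\ \sqrt{2/\pi}\,\sigma\|v\|\},
$$
so the squared eccentricity over the sphere is at most $\sigma^2/\alpha^2+\pi/2$. With that definition of $\rho$, and for $\rho^2\ge1+\pi/2$, the optimal coefficient of $w^2$ lies between $\rho^2-\pi/2$ and $\rho^2$.

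## 3. Proof of Theorem 2.2: Setup

By scaling and random signs, we may assume that $\sigma=1$ and that the law $P$ of $\varphi$ is symmetric. The letter $C$ denotes an absolute constant that may change between appearances. Define
$$
X(u):=\frac1{\sqrt m}\sum_{i=1}^m\big(\mathbb E|\langle\varphi,u\rangle|-|\langle\varphi_i,u\rangle|\big).
$$
For a unit vector $u\in K$,
$$
\|\Phi u\|\ge m^{-1/2}\|\Phi u\|_{\ell_1}\ge\alpha\sqrt m-X(u).
\tag{3.1}
$$

### 3.1. Comparison at one scale

**Proposition 3.1.** *For each $\delta\in(0,1/4]$, there is a number $m_0$ such that the following holds for all $m,H\ge m_0$. Let $c\in\mathbb R^d$, let $T$ be a set of at most $e^H$ vectors of norm at most $R$, and let $V:T\to\mathbb R$. Put $w_V:=\mathbb E\max_{v\in T}[\langle g,v\rangle+V(v)]$. With probability at least $1-e^{-\delta H}$,*
$$
\max_{v\in T}\,[X(c+v)-X(c)+V(v)]\le w_V+CR\sqrt{\delta H}.
$$

By homogeneity, it suffices to take $R=1$. Let $f(\varphi;v)$ denote $|\langle\varphi,c\rangle|-|\langle\varphi,c+v\rangle|$ minus its mean under $P$, and write $f_i(v):=f(\varphi_i;v)$. Then $X(c+v)-X(c)=m^{-1/2}\sum_if_i(v)$. Since $f$ is centered and $|f|\le|\langle\varphi,v\rangle|+1$,
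$$
\mathbb E\,e^{\lambda f(\varphi;v)}\le e^{C\lambda^2}\quad\text{for all real }\lambda.
\tag{3.2}
$$

### 3.2. Tools

We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information, $\mathsf H$ for Shannon entropy, and $\gamma$ for the standard Gaussian law. Besides the chain rule and data processing, we use four standard facts.

- **[Entropy inequality]** $\int F\,dQ\le \mathrm{KL}(Q\|Q')+\log\int e^F dQ'$. In particular,
$$
\tfrac12\Big\|\int x\,dQ(x)\Big\|^2\le\mathrm{KL}(Q\|P).
\tag{3.3}
$$
- **[Log-Sobolev inequality]** $\mathrm{KL}(Q\|\gamma)\le\frac12\int\|\nabla\log(dQ/d\gamma)\|^2dQ$ [Gro75].
- **[Transport inequality]** The laws $Q$ and $\gamma$ have a coupling with mean squared distance at most $2\,\mathrm{KL}(Q\|\gamma)$ [Tal96].
- **[Gaussian observations]** If $v$ is bounded, $y=\sqrt S\,v+g$, and $\Sigma=\operatorname{Cov}(v\mid y)$, then $I(v;y)\le\frac S2\mathbb E\|v\|^2$ and $\frac d{dS}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_{\rm F}^2$. See [Eld20, EM22].

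## 4. Step 1: Sets with high entropy

We first show that a Gaussian vector can imitate the normalized sum $h:=m^{-1/2}\sum_i\varphi_i$. Studying suprema through couplings is an idea of Fernique, recently developed in [Liu25, vH25]. In this section, $\|\cdot\|_2$ is the $L^2$ norm of a random vector.

**Proposition 4.1 (Gaussian imitation).** *For each $\eta>0$ and all $m\ge m_1(\eta)$, the following holds. If a finite-valued variable $A$ is coupled with $h$, then it can be coupled with a standard Gaussian vector $g$ so that*
$$
\big\|\mathbb E[g\mid A]-\mathbb E[h\mid A]\big\|_2\le\eta\sqrt{\mathsf H(A)}.
$$

*Proof.* We may assume $\mathsf H(A)>0$. Fix an integer $b\ge3$, and put $k_*:=b^{b^6+2}$.

At stage $j$, the variable $A$ is coupled with $S=z+\varphi_1+\dots+\varphi_j$, where $z\sim N(0,(m-j)\mathbf I)$ and the summands are independent. We start at $j=m$ and descend to $j=0$. At each stage, realize the coupling so that $A$ is independent of the summands given $S$.

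Let $\mathcal F_l:=\sigma(z,\varphi_1,\dots,\varphi_l)$, and define the martingale $\theta_l:=\mathbb E[\varphi_j\mid A,\mathcal F_l]$ for $l<j$. By exchangeability, $\theta_l=\mathbb E[\varphi_i\mid A,\mathcal F_l]$ whenever $l<i\le j$. By (3.3),
$$
\tfrac12\|\theta_l\|_2^2\le I(A;\varphi_{l+1}\mid\mathcal F_l).
\tag{4.1}
$$
Put $\tau:=\|\theta_{j-1}\|_2$. Two moves are available.

*Discarding a summand.* Replace $\varphi_j$ by an independent standard Gaussian vector. This changes $\mathbb E[S\mid A]$ by at most $\tau$ in $L^2$. By (4.1), it lowers $I(A;S)$ by at least $\tau^2/2$.

*Exchanging a block.* Suppose $j\ge k_*$. We claim that, for some $k\le k_*$, the last $k$ summands can be replaced by Gaussian vectors so that $\mathbb E[S\mid A]$ changes by at most $4k\tau/b$ and $I(A;S)$ does not increase.

The increments $\theta_{j-k/b}-\theta_{j-k}$ for $k=b^3,b^4,\dots,k_*$ are orthogonal. There are $b^6$ of them, so one has norm at most $\tau/b^3$. Fix this $k$, and write
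$$
\theta:=\theta_{j-k},\qquad\mathcal G_l:=\mathcal F_{j-k+l},\qquad k':=k-k/b.
$$
Let $y_s:=\theta+\xi_s$, where the $\xi_s$ are fresh standard Gaussian vectors. Define
$$
F(l,s):=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(y_{\le s}\mid\mathcal G_l)\,\|\,\gamma^{\otimes s}\big),
\qquad
D(l,s):=\big\|\mathbb E[\theta\mid\mathcal G_l,y_{\le s}]\big\|_2^2\le\tau^2 .
$$
The logarithmic gradient of the density of a Gaussian location mixture, relative to $\gamma$, is the posterior mean. The log-Sobolev inequality therefore gives
$$
F(l,s+1)-F(l,s)\le\tfrac12D(l,s+1).
$$
For $l<k'$, the chain rule and (3.3) give
$$
\begin{aligned}
F(l+1,s)-F(l,s)&=I(\varphi_{j-k+l+1};y_{\le s}\mid\mathcal G_l)\\
&\ge\tfrac12\big\|\mathbb E[\theta_{j-k+l}\mid\mathcal G_l,y_{\le s}]\big\|_2^2
\ \ge\ \tfrac12D(l,s)-\tau^2/b^3 .
\end{aligned}
$$
Subtracting,
$$
F(l,s+1)-F(l+1,s)\le\tfrac12[D(l,s+1)-D(l,s)]+\tau^2/b^3 .
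$$
Sum over $l,s\ge0$ with $l+s<k'$. The left side telescopes along diagonals, and $F(l,0)=0$. The right side telescopes in $s$. Hence
$$
\sum_{s=1}^{k'}F(0,s)\le\frac{k\tau^2}2+\frac{k^2\tau^2}{2b^3}\le\frac{k^2\tau^2}{b^3}.
$$
Since $F(0,s)$ increases with $s$, we obtain $F(0,t)\le k\tau^2/b^2$ for $t:=k-2k/b$.

Apply the transport inequality conditionally on $\mathcal G_0$. It produces independent standard Gaussian vectors $g_1,\dots,g_t$, independent of $\mathcal G_0$, with
$$
\Big\|\sum_{s\le t}(y_s-g_s)\Big\|_2\le\sqrt{2tF(0,t)}\le\sqrt2\,k\tau/b .
$$
Generate them from $(\mathcal G_0,y_{\le t})$ and fresh randomness. Replace the block by these vectors and $k-t$ independent ones.

Given $A$, the old block has mean $k\,\mathbb E[\theta\mid A]$, while $\sum_{s\le t}y_s$ has mean $t\,\mathbb E[\theta\mid A]$. The total change is thus at most $(2+\sqrt2)k\tau/b$. The new mutual information is at most
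$$
I(A;\mathcal G_0)+\tfrac t2\|\theta\|_2^2\le I(A;\mathcal G_0)+\tfrac12\sum_{l=j-k}^{j-1}\|\theta_l\|_2^2\le I(A;S).
$$
This proves the claim.

*The strategy.* Exchange when $j\ge k_*$ and $\tau^2\le b\,\mathsf H(A)/m$, and discard otherwise. The exchanges cost at most $4\sqrt{m\mathsf H(A)/b}$ in total. Over the discards, $\sum\tau^2\le2\mathsf H(A)$, so there are at most $2m/b+k_*$ of them. For $m\ge bk_*$, Cauchy–Schwarz bounds their total cost by $\sqrt{6m\mathsf H(A)/b}$. Divide by $\sqrt m$, and take $b\ge49/\eta^2$. ∎

### 4.1. Proof of Proposition 3.1 when $\delta H\ge m$

Normalize $\max V=0$, so that $0\le w_V\le\sqrt{2H}$. The variable $Y:=\max_v[\langle h,v\rangle+V(v)]$ satisfies $\mathbb E[-Y]_+\le1$.

Let $Y_1,\dots,Y_N$ be independent copies of $Y$, with $N=\lceil e^{3\delta H}\rceil$. Concatenating $N$ independent copies of $\varphi$ preserves the subgaussian condition. Apply Proposition 4.1 in $\mathbb R^{Nd}$, with $\eta=\sqrt\delta$ and with $A$ the maximizing index in $\{1,\dots,N\}\times T$. Together with Gaussian concentration, this yields
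$$
\mathbb E\max_jY_j\le w_V+\sqrt{2\log N}+\sqrt{\delta(H+\log N)}\le w_V+C\sqrt{\delta H}.
$$
Suppose $y\ge0$ and $\mathbb P\{Y>y\}>e^{-2\delta H}$. Then $\mathbb P\{\max_jY_j\le y\}\le\exp(-e^{\delta H})\le\sqrt\delta$ for large $m$. Thus $(1-\sqrt\delta)y-1\le\mathbb E\max_jY_j$. We conclude that
$$
\mathbb P\{Y>w_V+C\sqrt{\delta H}\}\le e^{-2\delta H}.
\tag{4.2}
$$
Choose signs $s_i$ with $s_i\langle\varphi_i,c\rangle=|\langle\varphi_i,c\rangle|$. By convexity of the absolute value,
$$
X(c+v)-X(c)\le\sqrt m-m^{-1/2}\sum_is_i\langle\varphi_i,v\rangle .
$$
For each fixed sign pattern, $-m^{-1/2}\sum_is_i\varphi_i$ has the law of $h$. Apply (4.2) to all $2^m\le e^{\delta H}$ patterns, and use $\sqrt m\le\sqrt{\delta H}$. ∎

## 5. Step 2: A single measurement

When $\delta H<m$, the union bound over signs is too costly. Instead, we bound the bias of one measurement by the information it carries about successively finer descriptions of $v$.

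Fix $p\in(0,1/4]$, an integer $r\ge1$, and $0<\lambda_0\le\lambda_1$. Given numbers $0=x_0<2p\le x_1\le\dots\le x_{r+1}=1$ and $q_0,\dots,q_r\in[-1,1]$, put
$$
\pi_l:=\frac1{x_l}-\frac1{x_{l+1}}\quad(1\le l\le r),\qquad\pi_{r+1}:=1,\qquad
\mathcal P:=\sum_{l=0}^r(x_{l+1}-x_l)(1-q_l).
$$

**Proposition 5.1.** *There is a number $M_0=M_0(p,r,\lambda_0,\lambda_1)$ with the following property. Let $Q$ be any joint law of a vector $\varphi$ and a finite-valued variable $A$, with $\mathbb E\,\mathrm{KL}(Q_{\varphi\mid A}\|P)<\infty$. Let $v=v(A)$ be a unit vector. Let $A_0,\dots,A_{r+1}=A$ be successively finer functions of $A$, with $A_0$ constant and $\mathbb E\|v-\mathbb E[v\mid A_l]\|^2\le1-q_l$ for $l\le r$.*

*Then there is a variable $U$, generated from $A$ and fresh randomness, with $I(U;A)\le M_0$, such that*
$$
\lambda\,\mathbb E_Qf(\varphi;v)\le\frac{J_0}{2p}+\sum_{l=1}^{r+1}\pi_lJ_l+\frac{\lambda^2}2\mathcal P+Cp\lambda^2
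\quad\text{for }\lambda\in[\lambda_0,\lambda_1],
$$
*where $J_l:=\mathbb E\,\mathrm{KL}(Q_{\varphi\mid U,A_l}\|P)$.*

The number $J_{r+1}$ does not depend on $U$, and (3.2) gives $\lambda\mathbb E_Qf\le J_{r+1}/2+C\lambda^2$. We may therefore assume that $J_{r+1}\le C\lambda_1^2$.

### 5.1. Making the increments conditionally subgaussian

We use the pinning device of [Eld20, EM22]. Let $S_0$ be large. Below, $o(1)$ tends to zero as $S_0\to\infty$, at a rate depending only on $p,r,\lambda_0,\lambda_1$.

Put $y:=\sqrt S\,v+g$ and $\Sigma_l:=\operatorname{Cov}(v\mid y,A_l)$. By the derivative formula in Section 3.2, some $S\le S_0$ satisfies $\sum_{l\le r}\mathbb E\|\Sigma_l\|_{\rm F}^2\le(r+1)/S_0$. Define
$$
v_l:=\mathbb E[v\mid y,A_l],\qquad d_l:=v_l-v_{l-1}.
$$
Let $a_l$ be $\|d_l\|^2$ rounded up to a multiple of $p/(r+1)$. The list $a=(a_l)$ takes at most $N_0=N_0(p,r)$ values. Set $U:=(y,a)$, so that $I(U;A)\le S_0/2+\log N_0$.

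Let $\varpi$ be the conditional probability of the observed list $a$ given $(y,A_{l-1})$. Then
$$
\mathbb E[d_ld_l^{\mathsf t}\mid U,A_{l-1}]\preccurlyeq\Sigma_{l-1}/\varpi
\quad\text{and}\quad\mathbb E\,\varpi^{-1}\le N_0 .
$$
Since $\|d_l\|\le2$, copies $d^1,d^2,\dots$ of $d_l$ that are independent given $(U,A_{l-1})$ satisfy $\mathbb E\langle d^1,d^2\rangle^2=o(1)$.

Let $\bar{\mathbb E}$ refer to the law under which $\varphi\sim P$ is independent of $(U,A)$. Let $\mathbb E_l$ be its conditional expectation given $(\varphi,U,A_l)$. Define
$$
Z_l:=\lambda\langle\varphi,c+v_l\rangle,\qquad Z:=Z_{r+1},\qquad b_l:=\frac{\lambda^2}2\sum_{j>l}x_ja_j .
$$
Summation by parts gives $\mathbb E\,b_0\le\frac{\lambda^2}2(\mathcal P+p)$. We measure the defects of the increments by
$$
\mu_l:=\mathbb E_{l-1}(Z_l-Z_{l-1}),\qquad
\omega_l:=\max\Big\{1,\ \max_\pm\mathbb E_{l-1}e^{\pm x_l(Z_l-Z_{l-1})-x_l(b_{l-1}-b_l)}\Big\}.
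$$
We have $\bar{\mathbb E}\mu_l^2\le\lambda^2\mathbb E\langle d^1,d^2\rangle=o(1)$. For each fixed integer $N$, the subgaussian condition gives
$$
\bar{\mathbb E}\,\omega_l^N\le1+2\,\mathbb E\exp\Big(x_l^2\lambda^2\sum_{i<i'\le N}\langle d^i,d^{i'}\rangle\Big)=3+o(1).
$$
As $N$ is arbitrary, Jensen's inequality and the entropy inequality imply
$$
\bar{\mathbb E}\,\omega_l=1+o(1)\quad\text{and}\quad\mathbb E_Q\log\omega_l=o(1).
$$

### 5.2. A backward recursion

Put $B_l:=[\,|Z_l|-b_l]_+$, and define
$$
Y_{r+1}:=|Z|,\qquad Y_{l-1}:=\max\Big\{-\frac1{x_l}\log\mathbb E_{l-1}e^{-x_lY_l},\ B_{l-1}\Big\}.
$$
Since $Y_l\ge0$ and $Y_l\ge\pm Z_l-b_l$, the first entry of the maximum is at least $B_{l-1}-x_l^{-1}\log\omega_l$. Apply the entropy inequality conditionally at each level, and use the chain rule:
$$
\mathbb E_QY_0\le\mathbb E_Q|Z|+\sum_{l=1}^{r+1}\frac{J_l-J_{l-1}}{x_l}+o(1)
\le\mathbb E_Q|Z|+\sum_{l=1}^{r+1}\pi_lJ_l+o(1).
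\tag{5.1}
$$
Next we claim that
$$
\mathbb E_0|Z|\le Y_0+b_0+\sum_l\mathbb E_0e_l,
\quad\text{where } e_l:=|\mu_l|+(\omega_l-1)/x_l .
\tag{5.2}
$$
Introduce the nonnegative convex function
$$
\psi_x(t):=\int_0^t(1-e^{-xs})\,ds=t-\frac{1-e^{-xt}}x,
$$
and set
$$
\Theta_l(x):=[Y_l-\psi_x(Y_l)]+[b_l+\psi_x(B_l)].
$$
Because $0\le B_l\le Y_l$, the quantity $\Theta_l(x)$ is nonincreasing in $x$ and is at most $Y_l+b_l$. Also $\Theta_{r+1}(x)=|Z|$. So (5.2) follows once we prove, for $x=x_l$, that
$$
\mathbb E_{l-1}\Theta_l(x)\le\Theta_{l-1}(x)+e_l .
$$

The first bracket equals $(1-e^{-xY_l})/x$, so it satisfies this inequality with no error, by the definition of $Y_{l-1}$.

For the second bracket, consider the convex function
$$
G(z):=b_l+\mathbb E_{l-1}\psi_x\big([\,|z+Z_l-Z_{l-1}|-b_l]_+\big).
$$
We have $\psi_x([\,|t|-b_l]_+)\le\psi_x(t-b_l)$ for all real $t$, because $\psi_x(s)\le\psi_x(-s)$ for $s\ge0$. For $z\ge b_{l-1}$, it follows that
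$$
G(z)\le z+\mu_l-\frac{1-\omega_le^{-x(z-b_{l-1})}}x\le b_{l-1}+\psi_x(z-b_{l-1})+e_l .
$$
The reflected bound holds for $z\le-b_{l-1}$. Convexity then gives $G(z)\le b_{l-1}+e_l$ for $|z|\le b_{l-1}$. Take $z=Z_{l-1}$ to obtain (5.2).

### 5.3. Proof of Proposition 5.1

Let $W:=\min\{\mathbb E_0|Z|,\,Y_0+b_0\}-\lambda|\langle\varphi,c\rangle|$. Since $Y_0+b_0\ge|Z_0|$,
$$
|W|\le\lambda\big(\mathbb E_0|\langle\varphi,v\rangle|+|\langle\varphi,v_0\rangle|\big).
$$
Thus $W$ is subgaussian under $\bar{\mathbb E}$ with parameter $C\lambda$. It is a function of $(\varphi,U)$, so the entropy inequality gives
$$
\bar{\mathbb E}W\le\mathbb E_QW+J_0/(2p)+Cp\lambda^2 .
$$
By (5.2), $\bar{\mathbb E}[\,|Z|-\lambda|\langle\varphi,c\rangle|\,]\le\bar{\mathbb E}W+o(1)$. Recalling the definition of $f$, we reach
$$
\lambda\,\mathbb E_Qf\le\mathbb E_Q[Y_0+b_0-|Z|]+\frac{J_0}{2p}+Cp\lambda^2+o(1).
$$
Insert (5.1) and the bound for $\mathbb E\,b_0$. Choose $S_0$ so that the total $o(1)$ term is at most $p\lambda_0^2$. ∎

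## 6. Step 3: Sets with low entropy

A small random perturbation supplies the nested descriptions that Proposition 5.1 needs. This mechanism comes from the theory of spin glasses [Pan13a, Pan13b].

Let $T$ be a finite set of unit vectors. Write $G[\cdot]$ for the average under a probability measure $G$ on $T$, and define
$$
\mathcal E(G):=\frac1p\log\mathbb E_{\varphi_1,\dots,\varphi_k}\Big(G\big[e^{\lambda\sum_{i\le k}f_i}\big]\Big)^p .
$$
Jensen's inequality and (3.2) give $0\le\mathcal E(G)\le Ck\lambda^2$.

**Proposition 6.1 (Replacing a block).** *Fix $p\in(0,1/4]$ and $\lambda_1>0$. There is a number $M=M(p,\lambda_1)$ such that, for each $\lambda\in(0,\lambda_1]$, we can find an integer $1\le k\le M$ and a centered random field $\chi$ on $T$, with $\mathbb E e^{\chi(v)}\le e^{M\lambda^2}$, that have the following property. For every probability measure $\mu$ on $T$, the random measure $G\propto e^\chi\mu$ satisfies*
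$$
\mathbb E\,\mathcal E(G)\le\mathbb E\log G\big[e^{\lambda\sqrt k\langle g,\cdot\rangle}\big]+Cp\lambda^2k .
\tag{6.1}
$$

For small $\lambda$, take $k=1$ and $\chi=0$. Taylor's theorem, with remainders controlled uniformly by (3.2), gives
$$
\mathcal E(\mu)=\frac{\lambda^2}2\Big(\mathbb E\operatorname{Var}_\mu f_1+p\,\mathbb E(\mu[f_1])^2\Big)+O_p(\lambda^3).
$$
The Gaussian term equals $\frac{\lambda^2}2\mathbb E\operatorname{Var}_\mu\langle g,\cdot\rangle+O(\lambda^3)$. Since $\mathbb E(f_1(v)-f_1(v'))^2\le\|v-v'\|^2$, we obtain (6.1) for $\lambda\le\lambda_0(p)$. From now on, assume $\lambda\in[\lambda_0,\lambda_1]$.

### 6.1. Samples with nested clusters

Let $G_n$ be the empirical measure of $v^1,\dots,v^n\in T$. Fix $-1=q_0<q_1<\dots<q_r<1$ and numbers $x_l$ as in Section 5. Suppose that each relation $\langle v^a,v^b\rangle\ge q_l$ is an equivalence relation on $\{1,\dots,n\}$. Let $N_l(a)$ be the size of the class of $a$ at level $l$, and put
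$$
\Xi_l:=\frac1n\sum_{a=1}^n\prod_{j=1}^l\Big(\frac{N_{j-1}(a)}{N_j(a)}\Big)^{1-x_j}\ge1 .
$$
We claim that
$$
\mathcal E(G_n)\le\frac{k\lambda^2}2\mathcal P+Cp\lambda^2k+\frac1p\Big(M_0+\sum_{l=1}^r\log\Xi_l\Big).
\tag{6.2}
$$

Write $F:=\lambda\sum_{i\le k}f_i$, and define a law $Q$ as follows. The block $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_k)$ has density proportional to $(G_n[e^F])^p$ with respect to $P^{\otimes k}$. Given the block, an index $A$ equals $a$ with probability proportional to $e^{F(v^a)}$. The rows are exchangeable given $A$.

Put $\kappa:=\mathrm{KL}(Q_{\boldsymbol\varphi}\|P^{\otimes k})$ and $\kappa':=\log n-\mathsf H(A)$. Direct calculation gives
$$
\mathcal E(G_n)=k\lambda\,\mathbb E_Qf_1(v^A)-I(A;\boldsymbol\varphi)-\kappa'-\kappa/p .
\tag{6.3}
$$

Let $A_l$ be the class of $A$ at level $l$, and let $E_l:=\mathbb E_Q\log(N_{l-1}(A)/N_l(A))$. Compare the law of $A_l$ with the law induced by a uniform index. The entropy inequality and data processing give
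$$
\sum_{j\le l}(1-x_j)E_j-\log\Xi_l\ \le\ \sum_{j\le l}E_j-\mathsf H(A_l)\ \le\ \kappa' .
\tag{6.4}
$$
In particular, $\mathsf H(A_l)\le\sum_{j\le l}x_jE_j+\log\Xi_l$. Multiply by $\pi_l$, sum, and use (6.4) with $l=r$:
$$
\sum_{l=1}^r\pi_l\mathsf H(A_l)\le\sum_{j=1}^r(1-x_j)E_j+\sum_{l=1}^r\pi_l\log\Xi_l\le\kappa'+\frac1p\sum_{l=1}^r\log\Xi_l .
\tag{6.5}
$$

Any distribution on a class at level $l$ has variance at most $1-q_l$. Hence Proposition 5.1 applies to $(\varphi_1,A)$. Superadditivity of relative entropy with respect to a product measure yields
$$
kJ_l\le\kappa+M_0+\mathsf H(A_l)\quad(l\le r),\qquad kJ_{r+1}\le\kappa+I(A;\boldsymbol\varphi).
$$
Substitute into (6.3), and use (6.5) together with $\sum_{l=1}^{r+1}\pi_l=1/x_1\le1/(2p)$. This proves (6.2).

### 6.2. The perturbation

Let $\chi_1,\chi_2,\dots$ be independent centered Gaussian fields with covariances $\langle v,v'\rangle^j$. Let $z_1,z_2,\dots$ be independent and uniform on $[1,2]$. For a large number $s$, define
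$$
\chi:=s\sum_{j\ge1}2^{-j}z_j\chi_j .
$$
Then $\mathbb Ee^{\chi(v)}\le e^{s^2}$. Draw $v^1,v^2,\dots$ independently from $G\propto e^\chi\mu$, and put $R_{ab}:=\langle v^a,v^b\rangle$.

An array satisfies the *Ghirlanda–Guerra identities* if, given $(R_{ab})_{a,b\le n}$, the entry $R_{1,n+1}$ has law
$$
\frac1n\Big(\zeta+\sum_{b=2}^n\delta_{R_{1b}}\Big),
\tag{6.6}
$$
where $\zeta$ is the law of $R_{12}$.

**Fact 6.2 (Ultrametricity).** *Consider an infinite random positive-semidefinite array with unit diagonal whose law is invariant under simultaneous finite permutations of rows and columns. If it satisfies (6.6) for all $n$, then $R_{23}\ge\min\{R_{12},R_{13}\}$ almost surely.*

This is Panchenko's theorem [Pan13a], combined with the Dovbysh–Sudakov representation [Pan13b, Ch. 1].

As $s\to\infty$, our array, conditioned on $z=(z_j)$, satisfies each moment identity expressing (6.6) up to an error that tends to zero in mean, uniformly in $T$ and $\mu$. We recall the standard argument [Pan13b, Sec. 3.2].

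Write $\mathbb E'$ for expectation given $z$. View $\ell:=\log\mu[e^\chi]$ as a convex function of $t=s2^{-j}z_j$. Gaussian integration by parts and concentration give $0\le\mathbb E'\ell'(t)\le2t$ and $\mathbb E'|\ell-\mathbb E'\ell|\le Cs$. Thus $\mathbb E'\ell''=\mathbb E'\operatorname{Var}_G\chi_j$ has average at most $4$ over $z_j$. By convexity, for large $s$,
$$
\mathbb E'|\ell'(t)-\mathbb E'\ell'(t)|\le\mathbb E'\ell'(t+\sqrt s)-\mathbb E'\ell'(t-\sqrt s)+C\sqrt s,
$$
and the right side has average $O(\sqrt s)$. So $\chi_j(v^1)$ is within $O(\sqrt s)$ of its conditional mean in $L^1$. Integration by parts shows that its covariance with a bounded function of $(R_{ab})_{a,b\le n}$ is $-nt$ times the error in (6.6), tested against that function and $R_{1,n+1}^j$. The mean error is therefore $O_j(s^{-1/2})$.

### 6.3. Proof of Proposition 6.1

Take $r:=\lceil3/p\rceil$. Choose $k$ so large that
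$$
p^{-1}\big(M_0+r(r+1)\log(1/p)\big)\le p\lambda_0^2k .
$$
Next choose $n$ so that $\mathbb E|\mathcal E(G)-\mathcal E(G_n)|\le p\lambda_0^2k$ for every $G$, where $G_n$ is the empirical measure of $n$ samples from $G$. This is possible because the expectations inside both logarithms are at least one, while $\mathbb E|G[e^F]-G_n[e^F]|\le e^{Ck\lambda^2}/\sqrt n$.

We claim that, for all sufficiently large $s$, uniformly in the remaining data,
$$
\mathbb E\,\mathcal E(G)\le\frac{k\lambda^2}2\,\mathbb E(1-R_{12})+Cp\lambda^2k .
\tag{6.7}
$$
Suppose this fails along a sequence with $s\to\infty$. The quantities averaged in (6.7) are bounded. So the conditional version of (6.7), with $C-1$ in place of $C$, fails on a set of $z$ whose probability is bounded below. Choose $z$ in these sets so that all the moment errors in (6.6) tend to zero. Along a subsequence, the arrays converge in law. The limit satisfies (6.6), and it is ultrametric by Fact 6.2.

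Let $\zeta$ be the limiting law of $R_{12}$. Choose points $q_1<\dots<q_r$ that are not atoms of $\zeta$ and that divide $[-1,1]$ into intervals of length at most $p$. Set
$$
x_l:=2p+(1-2p)\,\zeta([-1,q_l))\quad(1\le l\le r).
$$
Then $\mathcal P\le\int(1-q)\,d\zeta(q)+5p$. The relations $R_{ab}\ge q_l$ on $\{1,\dots,n\}$ converge in law, so they are equivalence relations with probability tending to one.

It remains to bound $\mathbb E\,\Xi_l$ for the limiting array. By (6.6), the sequence $R_{12},R_{13},\dots$ is a Pólya sequence. It is therefore conditionally i.i.d. given a Dirichlet process $\mathcal D$ with parameter $\zeta$ [BM73]. The binomial distribution gives
$$
\mathbb E[n/N_j(1)\mid\mathcal D]\le1/\mathcal D([q_j,1]).
$$
Let $I_j:=[q_j,q_{j+1})$ for $j<l$, let $I_l:=[q_l,1]$, and put $\zeta_j:=\zeta(I_j)$. The summand in $\Xi_l$ equals $\prod_{j=0}^l(n/N_j(a))^{(1-2p)\zeta_j}$. Hölder's inequality and the Dirichlet moment formula now give
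$$
\mathbb E\,\Xi_l\le\mathbb E\prod_{j=0}^l\mathcal D(I_j)^{-(1-2p)\zeta_j}
=\frac1{\Gamma(2p)}\prod_{j=0}^l\frac{\Gamma(2p\zeta_j)}{\Gamma(\zeta_j)}\le p^{-r-1},
$$
where factors with $\zeta_j=0$ are omitted. Take expectations in (6.2), and use the choices of $k$ and $n$. This contradicts the failure of (6.7) when its constant is large enough.

Finally, Gaussian integration by parts gives
$$
\mathbb E\log G\big[e^{\lambda\sqrt k\langle g,\cdot\rangle}\big]=\frac{\lambda^2}2\int_0^k\mathbb E^{(t)}(1-R_{12})\,dt .
$$
Under $\mathbb E^{(t)}$, the coefficient $sz_1/2$ of $\chi_1$ is replaced by $\sqrt{(sz_1/2)^2+\lambda^2t}$. The total variation distance between the laws of these coefficients tends to zero as $s\to\infty$, uniformly for $t\le k$. Hence (6.7) implies (6.1) for a large fixed $s$. Take $M:=\max\{k,s^2/\lambda_0^2\}$. ∎

### 6.4. Proof of Proposition 3.1 when $\delta H<m$

Append to each $v\in T$ the coordinate $\sqrt{1-\|v\|^2}$, and append a zero to $\varphi$ and $c$. Now $T$ consists of unit vectors, and $w_V$ has grown by at most $1$. This is at most $\sqrt{\delta H}$ for large $H$. Set
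$$
p:=\delta,\qquad\beta:=\sqrt{H/\delta},\qquad\lambda:=\beta/\sqrt m\le1/\delta .
$$
Take $k$, $\chi$ and $M$ from Proposition 6.1, and define
$$
\Psi_j:=\mathbb E_{\chi,g}\log\sum_{v\in T}\exp\Big(\beta V(v)+\chi(v)+\lambda\sum_{i\le j}f_i(v)+\lambda\sqrt{m-j}\,\langle g,v\rangle\Big).
$$
Condition on the first $j$ rows, and apply (6.1) with
$$
\mu\propto\exp\Big(\beta V+\lambda\sum_{i\le j}f_i+\lambda\sqrt{m-j-k}\,\langle g,\cdot\rangle\Big).
$$
By convexity of $Y\mapsto\log\mathbb Ee^Y$,
$$
\frac1p\log\mathbb E\big[e^{p(\Psi_{j+k}-\Psi_j)}\mid\varphi_1,\dots,\varphi_j\big]\le Cp\lambda^2k .
$$
For a final incomplete block, Jensen's inequality gives the bound $CM\lambda^2$. It also gives $\Psi_0\le\beta w_V+H+M\lambda^2$.

We have $p\lambda^2m=H$, and $M\lambda^2\le H$ once $m\ge M/\delta$. Consequently,
$$
p^{-1}\log\mathbb Ee^{p\Psi_m}\le\beta w_V+CH .
$$
By Markov's inequality, $\Psi_m\le\beta w_V+CH$ with probability at least $1-e^{-\delta H}$. Since $\chi$ is centered,
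$$
\Psi_m\ge\beta\max_v[X(c+v)-X(c)+V(v)].
$$
Divide by $\beta$, and note that $H/\beta=\sqrt{\delta H}$. ∎

## 7. Combining the bounds

Let $E$ be a finite set of unit vectors. For $B\subset E$, write $w(B):=\mathbb E\max_{u\in B}\langle g,u\rangle$. The majorizing measure theorem [Tal05, Thm. 2.1.1] provides nested partitions $\mathcal A_n$ of $E$ with $|\mathcal A_n|\le2^{2^n}$ and
$$
\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(u)\le Cw(E)\quad\text{for each }u\in E.
\tag{7.1}
$$
Here $A_n(u)$ is the cell containing $u$. We may assume that the cells are eventually singletons. For $B\in\mathcal A_n$, choose $c_B\in B$ and put $e(B):=2^{n/2}\operatorname{diam}B$.

Fix an integer $L\ge3$, set $\delta:=2^{1-L}$, and take $m_0$ from Proposition 3.1. Assume $m\ge m_0$, and choose $n_0\ge1$ with $2^{n_0}\ge m_0$.

Let $B\in\mathcal A_n$ with $n\ge n_0$, and let $B'$ range over the cells of $\mathcal A_{n+L}$ inside $B$. Gaussian concentration gives
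$$
\mathbb E\Big[w(B')-2e(B')-\max_{u\in B'}\langle g,u-c_{B'}\rangle\Big]_+\le\exp(-2^{n+L+1})\operatorname{diam}B' .
$$
Summing these errors over $B'$, we obtain
$$
\mathbb E\max_{B'}\big[\langle g,c_{B'}-c_B\rangle+w(B')-2e(B')\big]\le w(B)+e(B).
$$
Apply Proposition 3.1 with $H=2^{n+L}$ and $R=\operatorname{diam}B$. With probability at least $1-\exp(-2^{n+1})$, every such $B'$ satisfies
$$
X(c_{B'})-X(c_B)\le w(B)-w(B')+Ce(B)+2e(B').
\tag{7.2}
$$
By a union bound, (7.2) holds for all $n\ge n_0$ and all cells with probability at least $3/4$.

Given $u\in E$, the bound (7.1) lets us choose $a\in[n_0,n_0+L)$ with
$$
\sum_{j\ge0}e(A_{a+jL}(u))\le Cw(E)/L .
$$
Sum (7.2) along these cells. The widths telescope, leaving
$$
X(u)\le X(c_{A_a(u)})+(1+C/L)\,w(E).
$$
The number of possible starting points $c_{A_a(u)}$ is bounded in terms of $L$, and $X$ has mean zero and variance at most one at each of them. Choose $L\ge C/\varepsilon$. Chebyshev's inequality now gives
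$$
\mathbb P\Big\{\max_{u\in E}X(u)\le(1+\varepsilon)w(E)+C_\varepsilon\Big\}\ge\frac12 .
\tag{7.3}
$$
Since $X(u)\le\sqrt m$ always, enlarging $C_\varepsilon$ makes (7.3) valid for $m<m_0$ as well.

To improve the probability, apply (7.3) to the concatenation of $N$ independent copies of $\varphi$ and the union of $N$ orthogonal copies of $E$. This union has width at most $w(E)+\sqrt{2\log N}$. Therefore
$$
\mathbb P\Big\{\max_{u\in E}X(u)>(1+\varepsilon)\big(w(E)+\sqrt{2\log N}\big)+C_\varepsilon\Big\}\le1-2^{-1/N}\le\frac1N .
$$
Take $N=\lceil e^{t^2/2}\rceil$, for which $\sqrt{2\log N}\le t+2$. Finally, let $E$ increase to a dense subset of $K\cap\mathsf S^{d-1}$, and use (3.1). Theorem 2.2 follows. ∎
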